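# Limits to Improving the Interval Enclosure for Linear Complementarity Problems with M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alefeld and Schäfer proved that, for a linear complementarity problem with an interval M-matrix, the total step method converges to the smallest box containing the solution set. We ask whether enclosures of another shape can do better. For fixed $k\ge2$ and $\varepsilon\in(0,1)$ we show that it is NP-hard to tell whether $k$ given components of the solution, each with range $[0,1]$, coincide for all admissible data or jointly attain every value in $[0,1-\varepsilon]^k$. Unless P = NP, no convex enclosure of these components that can be computed and evaluated in polynomial time is therefore essentially better than the box in the worst case. The result holds for triangular point M-matrices with polynomially bounded data. It also holds for the seven-point Laplacian on a cube, if the right-hand side may have components of exponentially different size. With such right-hand sides, deciding whether two components always coincide is coNP-hard for the five-point Laplacian as well. In the other direction, for a point M-matrix and $m$ uncertain components the two cases can be distinguished in polynomial time if $\varepsilon<1/m$. For tridiagonal interval H-matrices with positive diagonal, every linear function can be maximized exactly over the solution set in polynomial time.

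*AMS Subject Classifications:* 90C33, 65G30, 68Q17.

*Keywords:* Linear complementarity problem, interval computation, M-matrix, obstacle problem, hardness of approximation.

## 1. Introduction

For a real $n\times n$ matrix $A$ and a vector $b$, the linear complementarity problem LCP$(A,b)$ asks for a vector $x$ with

$$\min\{x,\,b+Ax\}=o, \tag{1}$$

the minimum being formed in each component. If only an interval matrix $[A]$ and an interval vector $[b]$ are known, the object of interest is the set $\Sigma=\Sigma([A],[b])$ of all $x$ which satisfy (1) for some $A\in[A]$ and $b\in[b]$. Free boundary problems lead to this setting, with a discrete Laplacian $A$ and with $[b]$ accounting for the discretization error [19].

Alefeld and Schäfer [1] enclosed $\Sigma$ by the limit $[x^*]$ of an interval iteration. If $[A]$ is an M-matrix, their Theorem 3.2 gives $[x^*]=[u,v]$, where $u$ and $v$ belong to $\Sigma$. Consequently

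$$\operatorname{conv}\{u,v\}\subseteq\operatorname{conv}\Sigma\subseteq[x^*]. \tag{2}$$

This settles the range of each single component. It says little about differences of components, or about which points of a membrane can touch an obstacle simultaneously. One may hope to narrow the gap in (2) by enclosing $\Sigma$ in a polytope or some other convex set.

We show that in the worst case neither inclusion in (2) can be improved in polynomial time, unless P = NP. Given a fixed number of components, it is NP-hard to distinguish whether their joint range is *exactly the diagonal* of their box or *almost the whole box*. This is so even for a point matrix, where the solution set of the corresponding linear system is an explicitly known parallelepiped. For the discrete Laplacian with an interval right-hand side we obtain the following picture.

- In one dimension, the exact range of every linear function on $\Sigma$ can be computed in polynomial time.
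- In two dimensions, it is coNP-hard to decide whether two components agree on $\Sigma$.
- In three dimensions, it is NP-hard to distinguish the diagonal from almost the whole box.

The last two statements use right-hand sides of polynomial bit length whose components differ exponentially in size.

Further enclosure methods for interval data were given in [2] and [13]. The complexity of checking matrix properties relevant to the interval LCP is studied in [9]. For linear interval systems, computing the smallest enclosing box is NP-hard in general [17]. In our setting that box is easy to compute, and the question is what lies inside it.

The closest lower bounds that we know come from other areas. Verifying a linear inequality for the output of a ReLU network is coNP-hard [11], even for one hidden layer and one output [7]. The minimum of a difference of monotone submodular functions cannot be approximated multiplicatively unless P = NP [10]. Mere NP-hardness of optimization over $\Sigma$ is thus to be expected. These theorems, however, do not give a gap comparable with the full ranges of the two quantities being subtracted, which is what a comparison with $[x^*]$ requires. Nor do they apply to a prescribed matrix.

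Several of our ingredients are known. The circuits of Section 3 are continuous versions of deep submodular functions [4]. Charging for labels and decoding short lists is the standard treatment of the minimization version of label cover; see [12]. Pairs of functions that differ by a truncation which is hard to detect occur in oracle lower bounds such as [20].

Section 2 collects the results that we quote. In Section 3 we represent circuits by M-matrices and then by the discrete Laplacian. Section 4 contains the lower bounds, the main one being Theorem 4.1. In Section 5 we give two algorithms which delimit them, and Section 6 contains examples.

## 2. Preliminaries and notation

### 2.1. M-matrices and the solution set

We write $[b]=[\underline b,\overline b]$ and $[A]=[\underline A,\overline A]$. The symbols $I$, $O$, $o$, $\mathbf 1$ and $e_j$ stand for the identity, the zero matrix, the zero vector, the vector of ones and the $j$th unit vector. Inequalities between vectors or matrices hold entrywise.

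An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. A matrix is an H-matrix if replacing $a_{ii}$ by $|a_{ii}|$ and $a_{ij}$, $i\neq j$, by $-|a_{ij}|$ gives an M-matrix. An interval matrix has one of these properties if all its members do.

For an M-matrix $A$, the unique solution of (1) is the least element of $\{x\ge o: b+Ax\ge o\}$; see [5, Section 3.11]. Hence it is a nonincreasing function of $b$, and it can be found by linear programming.

**Theorem 2.1** ([1, Theorems 3.1 and 3.2]). *Let $[A]$ be an H-matrix with $\underline a_{ii}>0$ for all $i$. Then the total step method converges to an interval vector $[x^*]$ which contains the nonempty set $\Sigma$. If $[A]$ is an M-matrix, then $[x^*]=[u,v]$, where $u$ solves LCP$(\overline A,\overline b)$ and $v$ solves LCP$(\underline A,\underline b)$.*

For $x\ge o$, the components of $b+Ax$ vary independently between those of $\underline b+\underline Ax$ and $\overline b+\overline Ax$. This gives the following description of Oettli–Prager type (cf. [15], [18]):

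$$x\in\Sigma\iff x\ge o,\quad \overline b+\overline Ax\ge o,\quad (\underline b+\underline Ax)_i\le0\ \text{ whenever } x_i>0. \tag{3}$$

For distinct indices $p=(p_1,\dots,p_k)$ we put $\Sigma_p:=\{(x_{p_1},\dots,x_{p_k}):x\in\Sigma\}$.

We shall use Miranda's theorem [14]: a continuous map $f:[0,1]^k\to\mathbf R^k$ has a zero if, for each $i$, we have $f_i(\theta)\ge0$ whenever $\theta_i=0$ and $f_i(\theta)\le0$ whenever $\theta_i=1$.

### 2.2. Two hard problems

All input data are rational and written in binary. The *subset sum problem* asks whether some of the positive integers $a_1,\dots,a_m$ add up to a given integer $s$. It is NP-complete [8].

An instance of *label cover* consists of a bipartite graph with edge set $E\neq\emptyset$, a finite alphabet $\Omega$, and a nonempty relation $\Pi_e\subseteq\Omega\times\Omega$ for each edge. A labeling assigns an element $a_w\in\Omega$ to each vertex $w$. It satisfies the edge $e=(w,w')$ if $(a_w,a_{w'})\in\Pi_e$.

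**Theorem 2.2** ([3], [16]). *From a Boolean formula of size $\nu$ and an integer $l\ge1$ one can construct, in time $\nu^{O(l)}$, a label cover instance with $|\Omega|\le2^{O(l)}$ and the following properties.*

*a) If the formula is satisfiable, some labeling satisfies all edges.*

*b) Otherwise no labeling satisfies more than $2^{-l}|E|$ edges.*

### 2.3. Grids

Two points of $\mathbf Z^d$ are neighbors if their Euclidean distance is one. The discrete Laplacian $\Delta_{d,M}$ is the matrix indexed by $\{1,\dots,M\}^d$ with diagonal entries $2d$, entries $-1$ for pairs of neighbors, and zeros elsewhere. It is an M-matrix. Example 5.6 of [1] uses $\frac12\Delta_{1,M}$.

An *orthogonal drawing* of a graph maps its vertices to distinct points of $\mathbf Z^d$ and its edges to grid paths joining these points. No interior point of a path is a vertex or lies on another path.

**Theorem 2.3** ([6], [21]). *Let $H$ be a simple graph of maximum degree at most four. Let $d=3$, or let $d=2$ and $H$ be planar. Then an orthogonal drawing of $H$ in $\mathbf Z^d$, with coordinates polynomially bounded in the size of $H$, can be computed in polynomial time.*

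## 3. Circuits as complementarity problems

### 3.1. A change of variables

It is convenient to measure the solution downwards from its largest value.

**Lemma 3.1.** *Let $R\ge O$ have spectral radius $\rho(R)<1$, and let $c,\eta\ge o$. Put $\Phi(z):=\min\{c,Rz+\eta\}$.*

*a) $\Phi$ has a unique fixed point $y(\eta)$. It is continuous in $\eta$, and it satisfies $o\le y(\eta)\le c$ and $y(o)=o$.*

*b) If $z\le\Phi(z)$, then $z\le y(\eta)$. If $z\ge\Phi(z)$, then $z\ge y(\eta)$.*

*c) $A:=I-R$ is an M-matrix, and $c-y(\eta)$ is the solution of LCP$(A,\eta-Ac)$.*

*Proof.* The map $\Phi$ is isotone, and $|\Phi(z)-\Phi(z')|\le R|z-z'|$. Hence its iterates converge from every starting vector to a unique fixed point. Under the assumptions of b) they do so monotonically, which proves b). Taking $z=o$ gives $y(\eta)\geq o$ and $y(o)=o$. Continuity follows from $|y(\eta)-y(\eta')|\le(I-R)^{-1}|\eta-\eta'|$.

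Finally, $A^{-1}=\sum_{j\ge0}R^j\ge O$, and for $x=c-y$ we have

$$\min\{x,\eta-Ac+Ax\}=\min\{c,Ry+\eta\}-y. \qquad\square$$

**Definition 3.1.** *A circuit is a finite directed acyclic multigraph in which each node $i$ has a positive integer cap $c_i$ and a nonnegative integer supply bound $\overline\eta_i$. Nodes with $\overline\eta_i>0$ are called inputs. Let $N_{ij}$ be the number of arcs from $j$ to $i$. For $o\le\eta\le\overline\eta$, the state $y=y(\eta)$ is defined by*

$$y=\min\{c,Ny+\eta\}. \tag{4}$$

Thus a node adds up what it receives and truncates the sum at its cap. Since $N$ is nilpotent, Lemma 3.1 shows that

$$A=I-N,\quad [b]=[o,\overline\eta]-Ac\quad\Longrightarrow\quad\Sigma=\{c-y(\eta):o\le\eta\le\overline\eta\}. \tag{5}$$

### 3.2. Simulation by the discrete Laplacian

A symmetric matrix also transmits values against the direction of the arcs, so our simulation of (4) by the Laplacian will be approximate. Nevertheless we need certain components to be exactly equal. This will follow from a symmetry of the circuit.

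**Definition 3.2.** *Let $K$ be a set of nodes. Distinct nodes $p_1,\dots,p_k\notin K$ are interchangeable up to $K$ if, for each $i$, some automorphism of the directed multigraph maps $p_1$ to $p_i$, maps $K$ onto itself, fixes every input, and preserves the caps outside $K$.*

The drawing has to respect this symmetry, so we give all its edges the same length.

**Lemma 3.2.** *Let $H$ and $d$ be as in Theorem 2.3, and let $L_0$ be a positive integer. In time polynomial in $L_0$ and the size of $H$, one can find polynomially bounded integers $M$ and $L\ge L_0$ and an induced subgraph of the grid $\{1,\dots,M\}^d$ which arises from $H$ by inserting exactly $L$ vertices into every edge.*

*Proof.* Take the drawing of Theorem 2.3. Let $\lambda_e$ be the length of the path representing the edge $e$, and let $\lambda$ be the maximum of $L_0$ and all $\lambda_e$. Enlarge the drawing by the factor $16\lambda$.

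On each edge $e$ choose one former unit step. It now joins points $z$ and $z+16\lambda e_a$, where $z\in16\lambda\mathbf Z^d$. Choose a direction $a'\ne a$. For $0\le j<2(\lambda-\lambda_e)$, replace the step from $z+(8\lambda+2j)e_a$ to $z+(8\lambda+2j+1)e_a$ by a detour consisting of $4\lambda$ steps in direction $e_{a'}$, one step in direction $e_a$, and $4\lambda$ steps in direction $-e_{a'}$. The length of the edge becomes

$$16\lambda\lambda_e+2(\lambda-\lambda_e)\cdot8\lambda=16\lambda^2 .$$

Modulo $16\lambda$, a new point has its $a$th coordinate in $[8\lambda,12\lambda)$, its $a'$th coordinate in $[1,4\lambda]$, and any other coordinate zero. Having two nonzero residues, it does not lie on the enlarged drawing. It also determines $a$ and $z$, so detours of different edges are disjoint. We therefore have an orthogonal drawing again.

Now enlarge by the factor two. Each point of the drawing either has only even coordinates, or has exactly one odd coordinate and is the midpoint of a former step. Two neighboring points of the drawing must therefore be such a midpoint and an end of its step. Hence the subgraph is induced. We have $L=32\lambda^2-1$, and a translation completes the proof. □

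**Theorem 3.1.** *Consider a circuit in which each node meets at most four arcs, and in which $p_1,\dots,p_k$ are interchangeable up to $K$, with common cap $C$. Let $d=3$, or let $d=2$ and the circuit be planar. Then one can compute in polynomial time a matrix $A=\Delta_{d,M}$, an interval vector $[b]$ and $k$ grid points, again denoted by $p_1,\dots,p_k$, such that*

$$\Sigma_p=\{\xi(\eta):o\le\eta\le\overline\eta\}$$

*for a continuous map $\xi$ with the following properties.*

*a) $\xi(o)=\mathbf 1$, $\xi(\eta)\ge o$, and*

$$1-\frac{y_{p_i}(\eta)+1/2}{C}\le\xi_i(\eta)\le1-\frac{y_{p_i}(\eta)}{C},\qquad i=1,\dots,k.$$

*b) If $y_j(\eta)\le c_j-1$ for all $j\in K$, then $\xi_1(\eta)=\dots=\xi_k(\eta)$.*

*Proof.* *Step 1: Levels.* Let $\Gamma$ be the largest cap. Let the level $\ell(i)$ be twice the greatest length of a directed path ending at $i$. Replace each arc from $j$ to $i$ by a path of $\ell(i)-\ell(j)\ge2$ arcs. The new nodes receive the intermediate levels, the cap $\Gamma$ and no supply.

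The states of the old nodes are unchanged. The automorphisms of Definition 3.2 preserve levels, so they extend to the new circuit. From now on $N$, $c$ and $y$ refer to this circuit, and $\nu$ is its number of nodes. Its underlying graph is simple, with adjacency matrix $W=N+N^T$. Each arc raises the level by exactly one.

*Step 2: The drawing.* Attach pendant vertices until each of the $\nu$ nodes has degree four. Apply Lemma 3.2 to the resulting graph, with the least $L_0\ge2$ such that $4^{\nu+1}\Gamma\,9^{-L_0}\le\frac12$. We call the inserted vertices *channel points*. Grid points that are neither nodes nor channel points are called *wall points*. In particular, the pendant vertices are wall points.

Let $T$ be the tridiagonal matrix of order $L$ with diagonal entries $2d$ and neighboring entries $-1$. Its leading principal minors satisfy $\delta_0=1$, $\delta_1=2d$ and $\delta_j=2d\,\delta_{j-1}-\delta_{j-2}\ge3\delta_{j-1}$. Therefore

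$$\alpha:=(T^{-1})_{11}=(T^{-1})_{LL}=\frac{\delta_{L-1}}{\delta_L}\le\frac13,\qquad \tau:=(T^{-1})_{1L}=\frac1{\delta_L}\le3^{-L}.$$

Put $\mu:=2d-4\alpha>1$ and $t:=\tau/\mu$. Then $0<t\le3^{-L}$.

*Step 3: The perturbed circuit.* Let $S:=\operatorname{diag}(t^{\ell(i)})$ and $R:=N+t^2N^T$. Since each arc raises the level by one,

$$SRS^{-1}=tW. \tag{6}$$

Thus $\rho(R)\le4t<1$, and by Lemma 3.1 the equation

$$\tilde y=\min\{c,R\tilde y+\eta\} \tag{7}$$

has a unique solution. Lemma 3.1 b) gives $y\le\tilde y$. Subtracting (4) from (7), we obtain $\tilde y-y\le N(\tilde y-y)+t^2N^Tc$. The row sums of $N$ and $N^T$ are at most four, and $N^\nu=O$. Hence

$$o\le\tilde y-y\le t^2\sum_{j<\nu}N^jN^Tc\le4^{\nu+1}\Gamma t^2\,\mathbf 1\le\tfrac12\mathbf 1. \tag{8}$$

*Step 4: The grid problem.* Define $b(\eta)$ to be $\mu S(\eta-(I-R)c)$ on the nodes, $0$ at channel points and $2d\Gamma$ at wall points. As $\eta$ runs through $[o,\overline\eta]$, the vector $b(\eta)$ runs through an interval vector $[b]$.

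We exhibit the solution of LCP$(A,b(\eta))$. On the nodes let $x$ equal $S(c-\tilde y)$, and at wall points let it vanish. On the channel joining $i$ and $j$ let it equal $T^{-1}(x_ie_1+x_je_L)$. Since $T^{-1}\ge O$ and $T\mathbf 1\ge e_1+e_L$, all components of $x$ lie in $[0,\Gamma]$. We check (1), using that the drawing is an induced subgraph.

Case 1: At a wall point, $x$ vanishes and $b(\eta)+Ax$ is at least $2d\Gamma-2d\Gamma=0$.

Case 2: At a channel point, $b(\eta)+Ax$ vanishes by construction.

Case 3: At a node $i$, the first point of the channel leading to $j$ carries the value $\alpha x_i+\tau x_j$. There are four such channels, and $x$ vanishes at pendant vertices. By (6), the restriction of $Ax$ to the nodes is

$$(\mu I-\tau W)S(c-\tilde y)=\mu S(I-R)(c-\tilde y).$$

So on the nodes $b(\eta)+Ax$ equals $\mu S(\eta+R\tilde y-\tilde y)$, and (1) follows from (7).

By uniqueness, these vectors $x$ make up all of $\Sigma$. The nodes $p_i$ have a common level $\ell_0$. Dividing $[b]$ by $Ct^{\ell_0}$ divides all solutions by the same number and gives

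$$\xi_i(\eta)=1-\tilde y_{p_i}(\eta)/C .$$

Continuity and assertion a) follow from Lemma 3.1 a) and (8). The numbers $\mu$ and $t$ have $O(L)$ bits and the levels are less than $\nu$, so the construction takes polynomial time.

*Step 5: Exact equality.* Under the assumption of b), (8) gives $\tilde y_j<c_j$ for all $j\in K$. Hence $\tilde y$ still solves (7) after all caps in $K$ have been raised to $\Gamma$. The modified equation is invariant under the automorphisms of Definition 3.2, and its solution is unique. Therefore $\tilde y_{p_1}=\dots=\tilde y_{p_k}$. □

## 4. Lower bounds for enclosures of the solution set

**Definition 4.1.** *Let $A$ be an M-matrix. A triple $(A,[b],p)$ with $p=(p_1,\dots,p_k)$, $k\geq2$, is normalized if $[x^*_{p_i}]=[0,1]$ for all $i$. A normalized triple is called*

*a) thin, if $\Sigma_p=\{\lambda\mathbf 1:0\le\lambda\le1\}$;*

*b) $\varepsilon$-full, if $\Sigma_p\supseteq[0,1-\varepsilon]^k$.*

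### 4.1. Triangular matrices and the seven-point Laplacian

**Theorem 4.1.** *Fix an integer $k\ge2$ and a rational $\varepsilon\in(0,1)$. It is NP-hard to distinguish $\varepsilon$-full triples from thin triples within each of the following classes.*

*a) $A=I-N$, where $N\ge O$ is a strictly triangular integer matrix with $N^5=O$. All numerators and denominators in the data are bounded by a polynomial in $n$, and $[x^*_j]\subseteq[0,\varepsilon]$ for $j\notin\{p_1,\dots,p_k\}$.*

*b) $A=\Delta_{3,M}$, where $M$ is part of the input.*

*Proof.* Put $r:=\lceil4k/\varepsilon\rceil$. Given a formula, apply Theorem 2.2 with the least $l$ such that $2^{-l}\le r^{-5}$, and let $m:=|E|$. We build a circuit whose outputs differ only in some caps lying before them. If the formula is unsatisfiable, these caps can be reached only when all outputs are already at their own caps.

*The circuit.* For $j=1,\dots,k$, $e=(w,w')\in E$ and $(a,a')\in\Pi_e$ there is an input $(j,e,a,a')$. It has cap $1$, supply bound $1$ and no incoming arcs. We say that it *uses* the pairs $(w,a)$ and $(w',a')$. The remaining nodes have no supply. They are defined by the following equations, in which integer coefficients stand for parallel arcs:

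$$
\begin{aligned}
y_{(w,a)}&=\min\Big\{1,\ r|\Omega|^2\sum_{\iota\text{ uses }(w,a)}\eta_\iota\Big\}, &&w\text{ a vertex},\ a\in\Omega,\\
y_{(j,e)}&=\min\Big\{1,\ \sum_{(a,a')\in\Pi_e}\eta_{(j,e,a,a')}\Big\}, &&1\le j\le k,\ e\in E,\\
y_F&=\sum_{w,a}\deg(w)\,y_{(w,a)},\\
y_{G_j}&=r\sum_{e\in E}y_{(j,e)}, &&1\le j\le k,\\
y_{h_{ij}}&=\min\{c_{h_{ij}},\,y_{G_j}\}, &&1\le i,j\le k,\\
y_{p_i}&=\min\Big\{rm,\ y_F+\sum_{j=1}^ky_{h_{ij}}\Big\}, &&1\le i\le k.
\end{aligned}
$$

Here $c_{h_{ii}}:=rm$, and $c_{h_{ij}}:=4m$ for $i\ne j$. The nodes $F$ and $G_j$ have the caps $2m|\Omega|$ and $rm$, which their sums cannot exceed. Let $K$ be the set of all $h_{ij}$. Since the relations are nonempty,

$$y_{p_i}(\overline\eta)=rm,\qquad i=1,\dots,k. \tag{9}$$

*Case 1: The formula is satisfiable.* Let the labeling $(a_w)$ satisfy all edges. For $\theta\in[0,1]^k$ and each edge $e=(w,w')$, give the input $(j,e,a_w,a_{w'})$ the supply $\theta_j$. All other inputs receive zero. Then $y_F\le\sum_w\deg(w)=2m$ and $y_{G_j}=rm\theta_j$. Consequently

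$$
\begin{aligned}
\theta_i=1&\ \Longrightarrow\ y_{p_i}=rm,\\
\theta_i=0&\ \Longrightarrow\ y_{p_i}\le2m+4(k-1)m\le\varepsilon rm-1 .
\end{aligned}\tag{10}
$$

*Case 2: The formula is unsatisfiable.* We claim that for every $\eta\in[o,\overline\eta]$,

$$y_F\ge rm\qquad\text{or}\qquad y_{G_j}\le3m\ \text{ for all }j. \tag{11}$$

Suppose that $y_F<rm$, and put $\Lambda_w:=\{a:y_{(w,a)}=1\}$. Then

$$\sum_{(w,w')\in E}(|\Lambda_w|+|\Lambda_{w'}|)\le y_F<rm .$$

So at most $m/r$ edges have $|\Lambda_w|+|\Lambda_{w'}|>r^2$.

Call $e=(w,w')$ *covered* if $\Pi_e$ meets $\Lambda_w\times\Lambda_{w'}$. Choose the labels $a_w$ independently and uniformly from the sets $\Lambda_w$, and arbitrarily where $\Lambda_w$ is empty. A covered edge with $|\Lambda_w|+|\Lambda_{w'}|\le r^2$ is satisfied with probability at least $r^{-4}$. No labeling satisfies more than $r^{-5}m$ edges, so there are at most $m/r$ such edges. Altogether at most $2m/r$ edges are covered.

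If $e$ is not covered, each input $(j,e,a,a')$ uses a pair whose state is below $1$. Its supply is therefore less than $1/(r|\Omega|^2)$, and $y_{(j,e)}\le1/r$. It follows that $y_{G_j}\le r(2m/r+m/r)=3m$, which proves (11).

Under the first alternative of (11), all $y_{p_i}$ equal $rm$. Under the second, $y_{h_{ij}}=y_{G_j}\le c_{h_{ij}}-1$ for all $i,j$, and again the $y_{p_i}$ agree.

*Realization in class a).* Put $Q:=\lceil2|\Omega|/\varepsilon\rceil$. Replace every arc entering a node $p_i$ by $Q$ copies, and multiply the cap of $p_i$ by $Q$. Apply (5) with the nodes in topological order, and divide $[b]$ by $Qrm$.

All caps other than those of the $p_i$ are at most $\varepsilon Qrm$, and no directed path has more than four arcs. All multiplicities and caps are $O(m)$, and $m\le n$. Hence the problem satisfies the restrictions in a). In terms of the original circuit, $\Sigma_p$ is the range of the map given by $\xi_i(\eta)=1-y_{p_i}(\eta)/(rm)$. This map has properties a) and b) of Theorem 3.1 with $C=rm$.

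*Realization in class b).* Both properties in Definition 4.1 survive the omission of indices from $p$. We may therefore assume that $k$ is a power of two, and we identify $1,\dots,k$ with the bit strings of length $\log_2k$.

To reduce the degrees, let each node distribute its state through a binary tree with one leaf for each outgoing arc. Let it collect its sum through a binary tree with one leaf for each incoming arc. An original arc now joins its two leaves. All new nodes have no supply, and their common cap is the largest old cap times the number of old arcs. The old states are unchanged, and every node meets at most four arcs.

Each of $F,G_1,\dots,G_k$ has exactly $k$ outgoing arcs. For these nodes we take complete binary trees in which the leaf with address $i$ leads to $p_i$, respectively to $h_{ij}$. The trees belonging to $p_i$ and $h_{ij}$ are chosen in the same way for all $i$.

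Now fix a bit string. Add it modulo two to the index $i$ of all $p_i$ and $h_{ij}$, moving their trees along with them and leaving $j$ unchanged. Add its initial segments to the addresses in the $k+1$ complete trees, and fix all other nodes. This is an automorphism which fixes the inputs, maps $K$ onto itself and preserves all caps outside $K$. Thus $p_1,\dots,p_k$ are interchangeable up to $K$. Theorem 3.1 with $d=3$ and $C=rm$ yields the problem and the map $\xi$.

*Conclusion for both classes.* We have $o\le\xi\le\mathbf 1$ and $\xi(o)=\mathbf 1$, and (9) gives $\xi(\overline\eta)=o$. By Theorem 2.1 the triple is normalized.

In Case 1, (10) shows that $\xi_i=0$ if $\theta_i=1$, and $\xi_i\ge1-\varepsilon$ if $\theta_i=0$. For any $z\in[0,1-\varepsilon]^k$, Miranda's theorem applied to $\xi-z$ as a function of $\theta$ gives $z\in\Sigma_p$. The triple is $\varepsilon$-full.

In Case 2, the first alternative of (11) gives $\xi=o$ by property a), and the second gives $\xi_1=\dots=\xi_k$ by property b). So $\Sigma_p$ is a connected subset of the diagonal of $[0,1]^k$ which contains $o$ and $\mathbf 1$. The triple is thin. □

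**Corollary 4.1.** *Assume P $\ne$ NP. Fix $k$, $\varepsilon$ and one of the classes of Theorem 4.1, and consider the normalized triples in this class.*

*a) Suppose that a polynomial-time algorithm returns a convex set $Z\supseteq\Sigma_p$, described so that membership of a rational point can be tested in polynomial time. Then $Z\supseteq[0,1-\varepsilon]^k$ for some thin triple.*

*b) Suppose that a polynomial-time algorithm returns a rational interval containing $x_{p_1}-x_{p_2}$ for all $x\in\Sigma$. Then for some triple this interval contains $[-1+\varepsilon,1-\varepsilon]$, although $x_{p_1}-x_{p_2}$ vanishes on $\Sigma$.*

*c) No polynomial-time algorithm finds, for every $\varepsilon$-full triple, a vector $x\in\Sigma$ with $x_{p_1}\ne x_{p_2}$.*

*Proof.* The inclusions in a) and b) hold for all $\varepsilon$-full triples. They can be checked in polynomial time, in a) by testing the $2^k$ vertices of the cube. If one of them failed for all thin triples, we could distinguish the two cases. For c), run the algorithm up to its time bound and check its output, using (3). □

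**Remark 4.1.** *a)* The box of Theorem 2.1 already gives the interval $[-1,1]$ in part b). That part applies to every enclosure of $\Sigma$ over which linear functions can be optimized in polynomial time.

*b)* In class a) the theorem describes the whole solution set. In the Hausdorff distance of the maximum norm, $\Sigma$ is within $\varepsilon$ of $[x^*]$ in the $\varepsilon$-full case, and within $\varepsilon$ of $\operatorname{conv}\{u,v\}$ in the thin case. Here $\|v-u\|_\infty=1$, and the total step method reaches $[x^*]$ after five steps.

*c)* In class b), $x_j=0$ means contact with the obstacle at the point $j$. In the thin case the $k$ points are always either all in contact or all free. In the $\varepsilon$-full case all $2^k$ contact patterns occur.

*d)* One may let $\varepsilon$ decrease with $n$. For fixed $k$, the construction is polynomial in $r$, $|\Omega|$ and the size of the label cover instance. Fix $\delta\in(0,1)$. For a formula of size $\nu$ take $j=\lceil(\log_2\nu)^{1/\delta}\rceil$ and $\varepsilon=4k2^{-j}$. Then $\log n=O(j^{1+\delta})$, so $(\log_2n)^{1-\delta}=o(j)$. Hence the two cases cannot be distinguished in polynomial time even for $\varepsilon=2^{-(\log_2n)^{1-\delta}}$, unless all problems in NP can be solved in quasi-polynomial time.

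### 4.2. The five-point Laplacian

The preceding circuit need not be planar. In two dimensions we retain the thin case, but obtain a weaker conclusion in the other case.

**Theorem 4.2.** *For normalized triples with $A=\Delta_{2,M}$ and $k=2$, it is NP-hard to distinguish those for which some $x\in\Sigma$ satisfies $x_{p_1}=0<x_{p_2}$ from those which are thin. In particular, unless P = NP, the range of $x_{p_1}-x_{p_2}$ cannot be enclosed in polynomial time with its width overestimated by at most a finite factor.*

*Proof.* Take an instance of subset sum. We may assume that $0<s<\sum_ja_j$ and that $s$ and all $a_j$ are multiples of $8$. For $j=1,\dots,m$, input $j$ has cap and supply bound $a_j$. The other nodes are given by

$$y_{f_j}=\min\{a_j,2\eta_j\},\qquad y_{F_j}=y_{F_{j-1}}+y_{f_j},\qquad y_{G_j}=y_{G_{j-1}}+\eta_j,$$

$$y_{h_1}=\min\{s,y_{G_m}\},\qquad y_{h_2}=\min\{s-1,y_{G_m}\},\qquad y_{p_i}=\min\{2s,\,y_{F_m}+y_{h_i}\}.$$

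Terms with index zero are omitted, and the nodes $F_j$ and $G_j$ have the cap $\sum_ja_j$.

Each node meets at most four arcs. Place $G_j$, input $j$, $f_j$ and $F_j$ in this order on the $j$th of $m$ parallel vertical lines. Draw the two paths $G_m,h_i,p_i,F_m$ nested to the right of the last line. This shows that the circuit is planar. Exchanging these two paths shows that $p_1,p_2$ are interchangeable up to $K=\{h_1,h_2\}$. We apply Theorem 3.1 with $d=2$ and $C=2s$. Since $y_{p_1}(\overline\eta)=y_{p_2}(\overline\eta)=2s$, the resulting triple is normalized.

Case 1: Some subset has sum $s$. Put $\eta_j=a_j$ on this subset and $\eta_j=0$ elsewhere. Then $y_{p_1}=2s$ and $y_{p_2}=2s-1$, so $\xi_1=0<\xi_2$.

Case 2: No subset has sum $s$. Let $\eta\in[o,\overline\eta]$. If $y_{G_m}\le s-2$, then $\xi_1=\xi_2$ by Theorem 3.1 b). Suppose that $y_{G_m}>s-2$. Let $\sigma$ be the sum of those $a_j$ for which $2\eta_j\ge a_j$, and let $\beta$ be the sum of the $\eta_j$ over the other indices. Then $y_{F_m}=\sigma+2\beta$ and $y_{G_m}\le\sigma+\beta$. Since $|\sigma-s|\ge8$,

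$$y_{F_m}\ge\max\{\sigma,\ 2y_{G_m}-\sigma\}>s+4 .$$

As $y_{h_i}>s-2$, both outputs are at their caps, and $\xi=o$. Hence $\xi_1=\xi_2$ for all $\eta$, and by continuity the triple is thin.

The range of $x_{p_1}-x_{p_2}$ has positive width in Case 1 and width zero in Case 2. This gives the last assertion. □

## 5. Cases that can be solved in polynomial time

### 5.1. Small values of $\varepsilon$

The next result shows in particular that Theorem 4.1 does not extend to $\varepsilon=0$, unless P = NP.

**Theorem 5.1.** *Consider normalized triples $(A,[b],p)$, and let $m$ be the number of components of $[b]$ with positive width. If $0\le\varepsilon<1/m$, then $\varepsilon$-full triples can be distinguished from thin triples in polynomial time.*

*Proof.* For $\eta\ge o$ let $x(\eta)$ solve LCP$(A,\underline b+\eta)$, and put $y(\eta):=v-x(\eta)\ge o$. Let $D$ be the diagonal part of $A$, and let $R:=I-D^{-1}A$. Then $R\ge O$, $\rho(R)<1$ and

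$$x(\eta)=\max\{o,Rx(\eta)-D^{-1}(\underline b+\eta)\}.$$

We claim that

$$y(\eta)=\min\{v,Ry(\eta)+D^{-1}\eta\}.$$

If $v_i>0$, the $i$th equation follows from $v_i=(Rv-D^{-1}\underline b)_i$. If $v_i=0$, both of its sides vanish. Since $\min\{v,z+z'\}\le\min\{v,z\}+\min\{v,z'\}$ for $z,z'\ge o$, Lemma 3.1 b) now gives

$$y(\eta+\eta')\le y(\eta)+y(\eta'). \tag{12}$$

For each $j$ with $\underline b_j<\overline b_j$, minimize $\theta$ over all $(\theta,x)$ with

$$0\le\theta\le\overline b_j-\underline b_j,\quad x\ge o,\quad\underline b+\theta e_j+Ax\ge o,\quad x_{p_1}\le1-1/m .$$

If this linear program is feasible, with minimum $\theta_j$, compute $x(\theta_je_j)\in\Sigma$. For a thin triple, the components $p_1$ and $p_2$ agree in each of these vectors.

For an $\varepsilon$-full triple there is an $\eta\in[o,\overline b-\underline b]$ with $x_{p_1}(\eta)=0$ and $x_{p_2}(\eta)=1-\varepsilon$. By (12), $y_{p_1}(\eta_je_j)\ge1/m$ for some $j$. The $j$th program is then feasible, and $\theta_j\le\eta_j$. The least element property and monotonicity give

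$$x_{p_1}(\theta_je_j)\le1-1/m<1-\varepsilon\le x_{p_2}(\theta_je_j).$$

Thus the two components differ in one of the computed vectors. □

### 5.2. Tridiagonal matrices

For tridiagonal matrices, including that of the free boundary problem in [1], the best bound for $\Sigma$ in any given direction can be computed. This is so although $\Sigma$ need not be convex.

**Theorem 5.2.** *a) Let $[A]$ be a tridiagonal interval H-matrix with $\underline a_{ii}>0$ for all $i$. For every $[b]$ and every vector $g$, a maximizer of $g^Tx$ over $\Sigma$ can be computed in polynomial time.*

*b) For pentadiagonal point M-matrices the same problem is NP-hard.*

*Proof.* *a)* Order the vectors $z\in\mathbf R^n$ by comparing $(g^Tz,z_1,\dots,z_n)$ lexicographically. For $0\le r<s\le n+1$, let $Z_{rs}$ be the polyhedron of all $z\ge o$ which vanish outside $\{r+1,\dots,s-1\}$ and satisfy

$$(\underline b+\underline Az)_i\le0\le(\overline b+\overline Az)_i,\qquad r<i<s. \tag{13}$$

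In particular $Z_{r,r+1}=\{o\}$. If $Z_{rs}$ has a greatest element in our order, denote it by $z^{rs}$. At most $n+1$ linear programs decide whether it exists and compute it. Their finite optimal values are attained at vertices of $Z_{rs}$, so all numbers have polynomial length.

Call a sequence $0=r_0<r_1<\dots<r_l=n+1$ a *chain* if $z^{rs}$ exists for any two consecutive members $r,s$, and if

$$\big(\overline b+\overline A(z^{rs}+z^{st})\big)_s\ge0 \tag{14}$$

for any three consecutive members $r,s,t$. Since $[A]$ is tridiagonal, (3) shows that the sum of the vectors $z^{rs}$ along a chain belongs to $\Sigma$.

By (3) and Theorem 2.1, $\Sigma$ is nonempty and compact, so it has a greatest element $\hat x$ in our order. We show that $\hat x$ comes from a chain. Take the sequence consisting of $0$, $n+1$ and all indices $i$ with

$$\hat x_i=0,\qquad(\overline b+\overline A\hat x)_i>0. \tag{15}$$

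At every other index, $\hat x$ satisfies both inequalities in (13). If $\hat x_i>0$, this is (3). If $\hat x_i=0$, then $(\underline b+\underline A\hat x)_i\le(\overline b+\overline A\hat x)_i=0$.

Let $r,s$ be consecutive members, and let $\hat z$ agree with $\hat x$ for $r<i<s$ and vanish elsewhere. Then $\hat z\in Z_{rs}$. Suppose that some $z\in Z_{rs}$ is greater than $\hat z$. For small $\theta>0$, the vector $\hat x+\theta(z-\hat z)$ satisfies (3). Indeed, the rows between $r$ and $s$ are covered by the convexity of $Z_{rs}$, the rows $r$ and $s$ (if present) by the strict inequality in (15), and all other rows are unchanged. This vector is greater than $\hat x$, a contradiction. Hence $\hat z=z^{rs}$, and (14) follows from (15).

It remains to find a chain which maximizes the sum of the numbers $g^Tz^{rs}$. This is a longest path problem in an acyclic graph with $O(n^2)$ vertices $(r,s)$ and $O(n^3)$ arcs, the latter given by (14).

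*b)* Given an instance of subset sum, use the inputs and the nodes $f_j$ and $G_j$ from the proof of Theorem 4.2. Let $G_j$ pass its state to a new node $G_j'$ with the same cap. For $j<m$, the node $G_{j+1}$ receives this state from $G'_j$ instead of $G_j$. The node $G_m'$ feeds a last node $h$ with cap $s$.

Give $G_j$, input $j$, $G_j'$ and $f_j$ the numbers $4j-3$, $4j-2$, $4j-1$ and $4j$, and give $h$ the number $4m+1$. The ends of every arc have numbers differing by at most two, so the M-matrix in (5) is pentadiagonal. The quantity

$$\sum_jy_{f_j}-2y_h+s=\sum_j\min\{\eta_j,a_j-\eta_j\}+\Big|\sum_j\eta_j-s\Big|$$

is an affine function of $x=c-y$. Its minimum over $\Sigma$ is zero if and only if some subset has sum $s$. □

## 6. Examples

*Example 6.1.* The mechanism of Theorem 4.1 can be seen with seven unknowns. For $\varphi>0$ let

$$A=\begin{pmatrix}
1&0&0&0&0&0&0\\
0&1&0&0&0&0&0\\
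-10&-10&1&0&0&0&0\\
-1&0&0&1&0&0&0\\
0&-1&0&0&1&0&0\\
-1&0&-1&0&-1&1&0\\
0&-1&-1&-1&0&0&1
\end{pmatrix},\qquad
[b]=\begin{pmatrix}[-1,0]\\ [-1,0]\\ 20-\varphi\\ 0.9\\ 0.9\\ \varphi+0.1\\ \varphi+0.1\end{pmatrix},$$

and let $p=(6,7)$. The components $x_1,x_2$ vary freely in $[0,1]$, and $[x_6^*]=[x_7^*]=[0,1]$ for every $\varphi$.

Let $\varphi=1$. If $x_3=0$, then $x_6=x_7=0$. If $x_3>0$, then $x_1,x_2>0.9$, so $x_1+x_5=x_2+x_4$ and again $x_6=x_7$. The triple is thin.

Let $\varphi=0.1$. Then $x_1=0$ implies $x_6=0$, and $x_1=1$ implies $x_6\ge0.8$. The same holds for $x_2$ and $x_7$. By Miranda's theorem, $\Sigma_p\supseteq[0,0.8]^2$.

*Example 6.2.* We apply Theorem 5.2 with $g=e_2$ to Example 3.1 of [1], where

$$[A]=\begin{pmatrix}[4,5]&[1,2]\\ [-1,0]&[2,3]\end{pmatrix},\qquad[b]=\begin{pmatrix}[-2,-1]\\ [-1,1]\end{pmatrix}.$$

The chains are $(0,3)$, $(0,1,3)$ and $(0,2,3)$. They give the vectors $(\frac13,\frac23)^T$, $(0,\frac12)^T$ and $(\frac12,0)^T$. Hence the exact upper bound for $x_2$ is $\frac23$, compared with $\frac34$ from the total step method.

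**Final remark.** We do not know whether the full gap of Theorem 4.1 also holds for the five-point Laplacian. Moreover, Theorem 3.1 uses very uneven right-hand sides to form the channels and to compensate for the decay along them. Our lower bounds therefore leave open whether better enclosures can be guaranteed for grid problems that arise from a fixed smooth load.
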